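# Preventing Polarization by Discounting Errors

Claude

*Autonomous unpublished manuscript*

Haghtalab, Jackson, and Procaccia showed that a slight change to the data distribution can bring into agreement agents who trade accuracy against complexity. We give a simpler proof, built on one elementary inequality. It also improves the dependence of the sample size on the permitted disagreement $\gamma$, from $\gamma^{-4}$ to $\gamma^{-2}$. The original statement overlooks one exact tie, in which it can be false. Our proof covers every other instance.

## 1 INTRODUCTION

In 2001, Breiman [1] described a statistician who must choose five of thirty variables for a regression. There are about 140,000 choices, and many of them may fit almost equally well while telling quite different stories. Two statisticians with separate samples from one population can therefore reach conflicting conclusions, although neither has done anything wrong.

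Haghtalab, Jackson, and Procaccia [4], henceforth HJP, study this effect as a source of belief polarization. In their *Objective Cost Model*, each agent adopts a hypothesis that minimizes empirical error plus a charge for complexity. Their main result [4, Theorem 4.3] says that the resulting disagreement can be prevented. A realizable distribution can be changed by at most $\alpha$ so that agents who see

$$O\left(\gamma^{-4}\alpha^{-2}\left(\mathrm{VCD}(\mathcal F)+\ln\tfrac1\delta\right)\right)$$

examples will, with probability $1-\delta$, disagree on at most a $\gamma$ fraction of inputs and have cost within $3\alpha$ of optimal. We ask how little is needed to prove this.

### 1.1 Our Approach and Results

The idea is to steer the agents toward a hypothesis $g$ that would be optimal if errors were discounted by a factor $1-t$, and then to discount the errors of $g$ itself by $1-2t$. Relative to the rate $1-t$, a rival hypothesis now pays $t$ too much for each new mistake, and saves $t$ too little for each mistake of $g$ that it corrects. Every disagreement with $g$ is thus penalized. This is Lemma 3.3. Together with the textbook uniform convergence bound, it yields the theorem with $\gamma^{-2}$ in place of $\gamma^{-4}$.

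The mass taken from the mistakes of $g$ has to be put somewhere, so this argument needs $g$ to be right on at least one input. The obstacle is real: the theorem as stated in [4] can fail when the only two optimal hypotheses are the true labeling and its exact negation (Example 3.1). We exclude that tie, to which the original proof does not apply either, and nothing else. Section 3.3 handles the remaining instances in which an everywhere-wrong hypothesis is nearly optimal.

### 1.2 Related Work

The closest argument is that of HJP, and we know of no independent proof. A later version of their paper appeared as [5]; all our references and comparisons are to the manuscript [4]. From it we take the plan of shifting mass to where one hypothesis is correct, the division of a disagreement region into two kinds of mistakes, and the final use of uniform convergence and the triangle inequality.

The difference lies in the choice of hypothesis. HJP compare the new costs with the undiscounted ones, and in that comparison the penalty for a new mistake vanishes with the error of the favored hypothesis. They therefore introduce the set of near-optimal hypotheses, split into cases by its diameter, favor its least accurate member, bound that member's error using the diameter, and treat more and less accurate rivals separately. Discounting removes all of these steps, along with the factor of $\gamma$ that they lose.

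Inequalities that bound disagreement by excess error are familiar as margin conditions [6], and HJP use one in their other model [4, Equation (4)]. Zhang et al. [8] obtain a related condition by reweighting the loss under label noise. Creating a sharp minimum by a small perturbation is in the spirit of Ekeland's variational principle [3]. Eaton et al. [2] bound disagreement without changing the distribution, for strongly convex losses. Our proof uses none of these results.

## 2 PRELIMINARIES

We follow the notation of [4], with inputs in $\mathcal X$ and labels in $\mathcal Y=\{-1,+1\}$. The usual measurability conventions apply, and events of probability zero are ignored when sampling.

### 2.1 Distributions and Distances

For distributions on $\mathcal X\times\mathcal Y$, let $\|\mathcal D-\mathcal D'\|_1:=2\sup_E|\mathcal D(E)-\mathcal D'(E)|$. Moving a total mass of $\eta$ changes each probability by at most $\eta$, and so gives a distribution at distance at most $2\eta$.

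### 2.2 Hypotheses and Costs

Let $\mathcal F$ be a class of functions $\mathcal X\to\mathcal Y$ of finite VC dimension $\mathrm{VCD}(\mathcal F)\ge1$, and let $\phi:\mathcal F\to[0,\infty)$ be an arbitrary complexity function. Define

$$\mathrm{err}_{\mathcal D}(f):=\Pr_{\mathcal D}[f(x)\ne y],\qquad \mathrm{cost}_{\mathcal D}(f):=\mathrm{err}_{\mathcal D}(f)+\phi(f),\qquad \Delta_{\mathcal D}(f,g):=\Pr_{\mathcal D}[f(x)\ne g(x)].$$

The disagreement $\Delta_{\mathcal D}$ obeys the triangle inequality. For a sample $S$, the quantities $\mathrm{err}_S$ and $\mathrm{cost}_S$ refer to its empirical distribution. We say that $\mathcal D$ is *labeled by* $f$ if $\mathrm{err}_{\mathcal D}(f)=0$, and *realizable* if it is labeled by a member of $\mathcal F$.

### 2.3 Sample Complexity

Call an i.i.d. sample $S$ from a distribution $\mathcal D'$ *$\epsilon$-typical* if

$$|\mathrm{err}_S(f)-\mathrm{err}_{\mathcal D'}(f)|\le\epsilon\quad\text{for all } f\in\mathcal F.$$

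Our only external tool is uniform convergence [7, Theorem 6.8]. For $\epsilon,\delta\in(0,1)$ there is

$$m_{\epsilon,\delta}\in O\left(\epsilon^{-2}\left(\mathrm{VCD}(\mathcal F)+\ln\tfrac1\delta\right)\right)\tag{1}$$

such that a sample of size at least $m_{\epsilon,\delta}$, from any distribution, is $\epsilon$-typical with probability at least $1-\delta$.

## 3 CONSENSUS IN THE OBJECTIVE COST MODEL

We first identify the tie that has to be excluded, and then state and prove the theorem.

### 3.1 Setup and a Necessary Exception

Fix a distribution $\mathcal D$ labeled by $f^*\in\mathcal F$. Write $\bar f:=-f^*$ for the function that is wrong at every input; it need not belong to $\mathcal F$. Call the instance *degenerate* if

$$\operatorname*{argmin}_{f\in\mathcal F}\mathrm{cost}_{\mathcal D}(f)=\{f^*,\bar f\}.$$

**Example 3.1.** Let $\mathcal F=\{f^*,\bar f\}$, with $\phi(f^*)=1$ and $\phi(\bar f)=0$. Distributions labeled by $\bar f$ are at distance $2$ from $\mathcal D$, so every realizable distribution within distance $1$ is labeled by $f^*$. On any sample from it, both hypotheses have cost exactly $1$. Both are therefore cost-minimizing, and they disagree everywhere.

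The same failure occurs in *every* degenerate instance on a finite domain where all inputs have positive probability. Take $\alpha$ smaller than each of these probabilities, and smaller than the excess cost of each suboptimal hypothesis. A realizable distribution within distance $\alpha$ is then labeled by $f^*$, and still has $f^*$ and $\bar f$ as its only optimal hypotheses. They tie on every sample, so both minimize the empirical cost with probability tending to $1$ as the sample grows.

In a degenerate instance, the construction in [4, Lemma 4.4] selects a hypothesis of error $1$ and conditions on the null event that it is correct. Excluding these instances thus gives up nothing that the original proof establishes.

### 3.2 Biasing Toward a Discounted Optimum

**Theorem 3.2 (Main).** *Suppose that $\mathcal F$, $\phi$, and a realizable distribution $\mathcal D$ form a nondegenerate instance, and let $\alpha,\gamma\in(0,1]$ and $\delta\in(0,1)$. There are a realizable distribution $\widetilde{\mathcal D}$ with $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$ and a number*

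$$m\in O\left(\gamma^{-2}\alpha^{-2}\left(\mathrm{VCD}(\mathcal F)+\ln\tfrac1\delta\right)\right)$$

*with the following property. If $S_1,S_2$ are i.i.d. samples from $\widetilde{\mathcal D}$ of size at least $m$, then with probability at least $1-\delta$, all choices of $f_i\in\operatorname{argmin}_{f\in\mathcal F}\mathrm{cost}_{S_i}(f)$ satisfy*

*(i) $\Delta_{\mathcal D}(f_1,f_2)\le\gamma$, and*

*(ii) $\mathrm{cost}_{\mathcal D}(f_i)\le\inf_{f\in\mathcal F}\mathrm{cost}_{\mathcal D}(f)+2\alpha$ for $i\in\{1,2\}$.*

For the proof, set $t:=\alpha/6$ and $\epsilon:=t\gamma/6$, and define the *discounted cost*

$$L(f):=(1-t)\,\mathrm{err}_{\mathcal D}(f)+\phi(f).$$

The following lemma says that moving mass away from the mistakes of $g$ penalizes all disagreement with $g$, when measured against $L$.

**Lemma 3.3.** *Let $g\in\mathcal F$ with $g\ne\bar f$, and pick $x_0$ with $g(x_0)=f^*(x_0)$. Obtain $\mathcal D_g$ from $\mathcal D$ by removing mass $\min\{\mathrm{err}_{\mathcal D}(g),3t\}$ proportionally from the examples that $g$ misclassifies, and placing it on $(x_0,f^*(x_0))$. Then $\mathcal D_g$ is labeled by $f^*$, $\|\mathcal D_g-\mathcal D\|_1\le\alpha$, and for every $f\in\mathcal F$,*

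$$\mathrm{cost}_{\mathcal D_g}(f)-\mathrm{cost}_{\mathcal D_g}(g)\ \ge\ L(f)-L(g)+t\,\Delta_{\mathcal D}(f,g).\tag{2}$$

*Proof.* The first two claims hold because we move mass at most $\alpha/2$ to a correctly labeled example. Let $A$ be the set of examples on which $f$ is wrong and $g$ is right, and $C$ the set on which $g$ is wrong and $f$ is right. The set $A$ loses no mass. The set $C$ loses at least a $2t$ fraction of its mass, since $\min\{e,3t\}\ge 2te$ for $e\in[0,1]$. Hence

$$\begin{aligned}
\mathrm{err}_{\mathcal D_g}(f)-\mathrm{err}_{\mathcal D_g}(g)&=\mathcal D_g(A)-\mathcal D_g(C)\\
&\ge\mathcal D(A)-(1-2t)\,\mathcal D(C)\\
&=(1-t)\underbrace{\big(\mathcal D(A)-\mathcal D(C)\big)}_{\mathrm{err}_{\mathcal D}(f)-\mathrm{err}_{\mathcal D}(g)}+t\underbrace{\big(\mathcal D(A)+\mathcal D(C)\big)}_{\Delta_{\mathcal D}(f,g)}.
\end{aligned}$$

Add $\phi(f)-\phi(g)$ to both sides. ∎

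*Proof of Theorem 3.2.* Take $m:=m_{\epsilon,\delta/2}$ from Equation (1). Whichever $\widetilde{\mathcal D}$ we choose, both samples are $\epsilon$-typical with probability at least $1-\delta$. Assume that they are, and let $S$ denote either one.

If $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$, then $\mathrm{cost}_S$ and $\mathrm{cost}_{\mathcal D}$ differ by at most $\epsilon+\alpha/2\le\alpha$ on all of $\mathcal F$, which gives (ii). For (i), it suffices to choose $\widetilde{\mathcal D}$ so that every minimizer of $\mathrm{cost}_S$ has disagreement at most $\gamma/2$ with one fixed hypothesis.

If $\widetilde{\mathcal D}=\mathcal D_g$ and $f$ minimizes $\mathrm{cost}_S$, then the left side of (2) is at most $2\epsilon$, so

$$t\,\Delta_{\mathcal D}(f,g)\le2\epsilon+L(g)-L(f).\tag{3}$$

Choose $g\in\mathcal F$ with $L(g)\le\inf_{\mathcal F}L+\epsilon$. If $g\ne\bar f$, take $\widetilde{\mathcal D}:=\mathcal D_g$. Then (3) gives $\Delta_{\mathcal D}(f,g)\le3\epsilon/t=\gamma/2$, as required. The case $g=\bar f$ is treated next.

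### 3.3 The Everywhere-Wrong Hypothesis

The case $g=\bar f$ is extreme: it requires $\phi(f^*)-\phi(\bar f)\ge1-t-\epsilon$, so that being right everywhere costs about as much as being wrong everywhere, or more. We handle it by making $\bar f$ either lose outright or win outright.

*Proof of Theorem 3.2, concluded.* We have $\bar f\in\mathcal F$. Let

$$c:=1+\phi(\bar f),\qquad \mathcal G:=\{f\in\mathcal F\setminus\{\bar f\}\mid\phi(f)<c\}.$$

On data labeled by $f^*$, the cost of $\bar f$ is exactly $c$. All other hypotheses outside $\mathcal G$ cost at least $c$ on any data.

*Case 1: some $f'\in\mathcal G$ has $\mathrm{cost}_{\mathcal D}(f')<c+t$.* Choose instead $g\in\mathcal G$ with $L(g)\le\inf_{\mathcal G}L+\epsilon$, and take $\widetilde{\mathcal D}:=\mathcal D_g$. If $\mathrm{err}_{\mathcal D}(g)\le3t$, then all mistakes of $g$ have been removed, and $\mathrm{cost}_S(g)=\phi(g)<c$. Otherwise,

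$$\mathrm{cost}_S(g)\le\mathrm{cost}_{\mathcal D}(g)-3t+\epsilon\le L(g)-2t+\epsilon\le\mathrm{cost}_{\mathcal D}(f')-2t+2\epsilon<c.$$

Either way, every minimizer of $\mathrm{cost}_S$ lies in $\mathcal G$, and (3) places it within $\gamma/2$ of $g$.

Outside Case 1, all members of $\mathcal G$ cost at least $c+t$ on $\mathcal D$. So $\bar f$ minimizes $\mathrm{cost}_{\mathcal D}$, and any other minimizer belongs to

$$\mathcal H:=\{h\in\mathcal F\mid\phi(h)=c,\ \mathrm{err}_{\mathcal D}(h)\le t\}.$$

Nondegeneracy rules out $\mathcal H=\{f^*\}$, which leaves two cases.

*Case 2: $\mathcal H$ is empty.* Take $\widetilde{\mathcal D}:=\mathcal D$. Each $f\ne\bar f$ has $\phi(f)>c$ or $\mathrm{cost}_{\mathcal D}(f)\ge c+t$, and hence $\mathrm{cost}_S(f)>c$. So $\bar f$ is the unique minimizer of $\mathrm{cost}_S$.

*Case 3: $\mathcal H$ contains some $h\ne f^*$.* Pick $x_0$ with $h(x_0)=\bar f(x_0)$. Form $\widetilde{\mathcal D}$ by moving mass exactly $t$ to $(x_0,h(x_0))$, taking all the mass that $h$ misclassifies and the remainder proportionally from the rest. This distribution is labeled by $h$ and is within distance $2t\le\alpha$ of $\mathcal D$. Under it, $\bar f$ costs $c-t$ and every other hypothesis costs at least $c$. Since $t>2\epsilon$, again $\bar f$ is the unique minimizer of $\mathrm{cost}_S$. ∎

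## 4 DISCUSSION

The exception in Theorem 3.2 comes from allowing agents to break ties arbitrarily. If they break ties in favor of lower complexity, the theorem holds for all instances, with $\widetilde{\mathcal D}$ labeled by $f^*$. Indeed, the argument through Case 1 neither uses nondegeneracy nor changes a label. Beyond Case 1, take $\widetilde{\mathcal D}=\mathcal D$. Then $\bar f$ minimizes $\mathrm{cost}_S$, and any other minimizer lies outside $\mathcal G$ and so has complexity at least $c>\phi(\bar f)$.

HJP ask for an intervention that avoids constructing the set of near-optimal hypotheses. The one in Section 3.2 needs only an approximate minimizer of $L$, which is the agents' own objective on $\mathcal D$ with complexity weighted by $1/(1-t)$. Whether this is tractable depends on $\mathcal F$ and $\phi$.

Finally, the lower bound in [4, Theorem 4.6], for label-preserving interventions, grows with $\ln(1/\gamma)$. Our bound of $\gamma^{-2}$ narrows the gap but does not close it.
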